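\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\Ex}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{Interactive Quantum Capacity: Constant-Factor Bounds in Fixed Dimension and a Separation for Erasure Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At what rate can interactive quantum protocols be simulated over a memoryless quantum channel? We consider a channel that is available in both directions, with a fixed order of speaking and no pre-shared entanglement. For classical protocols over binary symmetric channels, Schulman proved that the rate is within a constant factor of the Shannon capacity. Brassard, Nayak, Tapp, Touchette, and Unger showed that the quantum capacity cannot play this role for quantum protocols, and asked whether the feedback-assisted quantum capacity does so for depolarizing channels.

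We show that the interactive quantum capacity of every finite-dimensional channel equals its rate of unassisted two-way entanglement generation, up to a factor that depends only on the input dimension. For qubit depolarizing channels, it is within a universal constant factor of both the feedback-assisted and the two-way assisted quantum capacities, which answers the question above. Our main result is that this analogue of Schulman's theorem fails in general. The qubit erasure channel that delivers its input with probability $\eta$ has classical, entanglement-assisted, feedback-assisted, and two-way assisted capacities all of order $\eta$. Yet as $\eta\to0$, with $L=\log(1/\eta)$, its interactive quantum capacity lies between $\Omega(\eta/L)$ and $O(\eta\log L/L)$. For erasure channels of dimension $d$ with $L\le d\le 2^{\sqrt L}$ our bounds match, and the capacity is $\Theta(\eta\log^2 d/L)$. The converse allows any number of rounds of quantum communication in both directions.
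\end{abstract}

\section{Introduction}

A noisy quantum channel has several capacities, depending on what is transmitted and what help is available~\cite{Wil17}. The classical capacity $C$ and the quantum capacity $C_Q$ describe unassisted transmission. The entanglement-assisted classical capacity $C_E$ allows free entanglement~\cite{BSST99}. The quantum capacities $C_Q^{\mathrm B}$ and $C_Q^2$ allow free classical feedback and free two-way classical communication, respectively~\cite{BDSW96,BDS97}. All of these concern a long message that the sender holds from the outset.

In an interactive protocol, a message may be a single symbol that depends on the reply just received, so block codes cannot be applied directly. Schulman~\cite{Sch96} proved that the Shannon capacity nevertheless governs the classical problem: a protocol of length $N$ can be simulated with $O(N/C)$ uses of a binary symmetric channel of capacity $C$. The hidden constant does not deteriorate as the channel gets noisier. A universal constant is now known for all binary memoryless symmetric channels~\cite{BKOS21}.

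Brassard, Nayak, Tapp, Touchette, and Unger~\cite{BNTTU} initiated the quantum theory. Over a depolarizing channel, they achieve a rate of $\Omega(C_Q)$ and show that no rate above $O(C_Q^{\mathrm B})$ is possible. They also obtain positive rates over some depolarizing and erasure channels with $C_Q=0$, so a quantum version of Schulman's theorem must involve another capacity. They ask whether a rate of $\Omega(C_Q^{\mathrm B})$ can always be achieved for depolarizing channels~\cite[Section~6.3]{BNTTU}. Later work of Leung, Nayak, Shayeghi, Touchette, Yao, and Yu~\cite{LNSTYY} gives rates close to $1$ when the noise is weak. It does not address very noisy channels, where the order of magnitude of the rate is at issue.

The difficulty in that regime is that classical communication is no longer free. Entanglement distillation needs classical messages, and in a simulation these must cross the noisy channel too. The definitions of $C_Q^{\mathrm B}$ and $C_Q^2$ place no limit on their length, and neither does the recent reduction of $C_Q^2$ to state distillation by Singh and Wilde~\cite{SW26}. The standard converse bounds for adaptive protocols~\cite{BDSW96,TGW14,PLOB17,CMH17} also allow free classical communication, so they never fall below $C_Q^2$. The bound of Leung, Lim, and Shor~\cite{LLS09} for erasure channels allows free feedback. Bounds based on extendibility~\cite{KDWW19} permit classical messages in one direction only. Capacities with limited assistance have been considered before~\cite{Gio05}, but we know of no earlier converse that gains an unbounded factor by charging for the classical messages of a fully interactive protocol.

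\section{Overview of Results}

Throughout, Alice and Bob have a finite-dimensional memoryless channel in both directions, speak in an order fixed in advance, and pre-share no entanglement. We write $C_I$ for the best rate at which they can simulate interactive quantum protocols, and $C_G$ for the best rate at which they can generate EPR pairs with no other resource.

We first show that $C_I=\Theta(C_G)$, with constants that depend only on the input dimension (Theorem~\ref{th:basic}). We then bound the amount of classical communication that is ever needed to generate entanglement (Theorem~\ref{th:compress}). It follows that $C_I$, $C_Q^{\mathrm B}$, and $C_Q^2$ are within a universal constant factor of each other for all qubit depolarizing channels (Theorem~\ref{th:depol}). This answers the question of Ref.~\cite{BNTTU}. An analogue holds for all unital channels of a fixed dimension (Theorem~\ref{th:unital}).

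One might now expect the same for every channel. Our main result is that it fails for the erasure channel, the standard model for a photonic qubit that may be lost in transit. The following is a special case of Theorem~\ref{th:erasure}.

\begin{theorem}\label{th:main}
Consider the qubit erasure channel that delivers its input with probability $0<\eta\le\frac14$. There are universal constants $c,c'>0$ such that
\[
c\,\frac{\eta}{\log(1/\eta)}\;\le\; C_I\;\le\; C_G\;\le\; c'\,\frac{\eta\log\log(1/\eta)}{\log(1/\eta)}\enspace.
\]
\end{theorem}

For this channel $C_Q=0$, while $C$, $C_E$, $C_Q^{\mathrm B}$, and $C_Q^2$ all lie between $\eta/3$ and $2\eta$. Hence none of the five is within a constant factor of $C_I$, even for qubit inputs. The lower bound comes from \emph{heralding}: for each qubit that arrives, Bob spends about $\log(1/\eta)$ bits telling Alice which one it was. The upper bound says that no interactive strategy saves more than a factor of $O(\log\log(1/\eta))$ on this cost. There are two components to the proofs.

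\subsection{First Component: Charging Messages to Entropy}

Consider many parallel runs of a protocol with free classical communication, and purify the parties' state. By Winter's measurement compression~\cite{Win04}, a message can be sent at a cost equal to the drop it causes in the entropy of its sender. Classical messages never increase either party's average entropy, and a channel use increases it by a bounded amount. The costs therefore telescope to a bound that is independent of the number of rounds. We need no knowledge of the optimal protocol, or even of its rate.

\subsection{Second Component: Replacing Transmissions by Predictions}

For the converse, we measure every register that Alice transmits. In its place, Bob is sent a fresh state predicted from the earlier measurement outcomes. We then do the same in the other direction. The modified protocol creates no entanglement, so it passes a test for $m$ EPR pairs with probability at most $2^{-m}$.

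The modified protocol may be far from the original one in trace distance. What we control is the \emph{ratio} of the two success probabilities. For $n$ uses of the qubit channel, we show that the replacement costs a factor of about $2^{O(\lambda\eta n)}$, where $\lambda\approx\log\log(1/\eta)/\log(1/\eta)$. The key statement, Lemma~\ref{lem:replace}, is a de Finetti type inequality for a sparse random subset of registers. It needs no symmetry, its predictions use only the past, and it tolerates postselection on events of exponentially small probability.

Two earlier ideas enter this argument. Measuring some registers to weaken the correlations of the others is used in the de Finetti theorems of Brand\~ao and Harrow~\cite{BH13}. Raising a test to a power below one is a feature of converses based on reverse hypercontractivity~\cite{LvHV,BDR20}. We do not use the theorems of these works, and prove the inequalities we need directly.

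\subsection{Organization}

Section~\ref{sec:prel} defines the model and lists the known results that we use. Section~\ref{sec:basic} relates $C_I$ to $C_G$, and Section~\ref{sec:compress} bounds the cost of classical communication. Section~\ref{sec:erasure} proves the main result. Section~\ref{sec:other} gives the consequences for other channels and models, and Section~\ref{sec:concl} discusses what remains open.

\section{Preliminaries}\label{sec:prel}

\subsection{Quantum Mechanics}

All registers are finite-dimensional, $\log$ is to base $2$, and $\rH$ denotes entropy. Subscripts on states denote marginals. An operator on $Z$ is identified with its tensor product with the identity when it acts on $QZ$. We write $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$ for the operator, trace, and Hilbert--Schmidt norms, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ for the fidelity.

Let $\ket{\Phi_m}$ denote $m$ EPR pairs. The \emph{overlap} of a state $\rho$ with them is $\bra{\Phi_m}\rho\ket{\Phi_m}$. A mixture of pure states of Schmidt rank at most $r$ has overlap at most $r2^{-m}$. A map is \emph{entanglement breaking} if it has the form $X\mapsto\sum_j\Tr(P_jX)\,\xi_j$ with $P_j,\xi_j\ge0$.

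For a register of dimension $d\ge2$, let $K=d^2-1$, and fix an orthonormal basis $G_1,\dots,G_K$ of the traceless Hermitian operators. Then $\|G_j\|<1$ and $\|G_j\|_1\le\sqrt d$. The \emph{standard measurement} is the POVM with elements $P_y=(\rI\pm G_j)/2K$, where $y=(j,\pm)$. All its elements are positive definite, so conditioning on its outcomes is always well defined.

\subsubsection{Operator Inequalities}

Let $Q$ have dimension $d$. For $X\ge0$ on $QZ$, the Schmidt decomposition of each eigenvector gives
\begin{equation}\label{eq:marg}
X\;\le\; d\,\Tr_Q X\enspace.
\end{equation}
For vectors $u,v$ and $\lambda>0$ we have $\|u+v\|^2\le(1+\lambda)\|u\|^2+(1+1/\lambda)\|v\|^2$. Hence, for $X\ge0$ and a projector $\Pi$ with complement $\Pi^\perp$,
\begin{equation}\label{eq:pinch}
X\;\le\;(1+\lambda)\,\Pi X\Pi+(1+1/\lambda)\,\Pi^\perp X\Pi^\perp\enspace.
\end{equation}
If $X$ is Hermitian and $\Tr_QX=0$, then $X=\sum_jG_j\otimes\Tr_Q(G_jX)$. Since $G_j=K(P_{j,+}-P_{j,-})$,
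\begin{equation}\label{eq:ic}
\|X\|_1\;\le\; d^3\sum_y\|\Tr_Q(P_yX)\|_1\enspace.
\end{equation}

For $0<s<1$, the function $x^s$ is operator monotone and operator concave~\cite[Chapter~V]{Bha97}. By its integral representation, its derivative at $E>0$ in the direction $X$ is
\begin{equation}\label{eq:deriv}
\mathrm D_E(X)\;=\;\frac{\sin\pi s}{\pi}\int_0^\infty u^s\,(E+u)^{-1}X(E+u)^{-1}\,\mathrm du\enspace.
\end{equation}
The map $\mathrm D_E$ is completely positive, and $\mathrm D_E(E)=sE^s$.

Finally, let $t=1+\mu$ with $\mu>0$. The Araki--Lieb--Thirring inequality~\cite{Ara90} gives, for $M,\tau\ge0$,
\begin{equation}\label{eq:alt}
\Tr\big[(M^{1/2}\tau M^{1/2})^t\big]\;\le\;\Tr(M^t\tau^t)\;\le\;\|M\|^\mu\Tr(M\tau^t)\enspace.
\end{equation}
The sandwiched R\'enyi divergence of order $t$ is at least the relative entropy~\cite{MDSFT13}. With the Pinsker inequality, this gives, for states $\rho$ and $\xi>0$,
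\begin{equation}\label{eq:renyi}
\Tr\big[(\xi^{-\mu/2t}\rho\,\xi^{-\mu/2t})^t\big]\;\ge\;1+\frac\mu2\,\|\rho-\xi\|_1^2\enspace.
\end{equation}

\subsection{Quantum Communication Model}

We use the models of Ref.~\cite{BNTTU}. In a \emph{noiseless protocol} of even length $N$, Alice and Bob alternately apply local unitary operations and pass one qubit to each other, $N$ times in all. The input is arbitrary and may be entangled with a reference.

In the \emph{noisy model}, a channel $\N$ with input dimension $d\ge2$ and output dimension $d'$ may be used in either direction, and different uses act independently. The length of a protocol is the total number of uses. Protocols are \emph{oblivious}: the direction of each transmission is fixed in advance. Local operations are free, and there is no pre-shared entanglement. A \emph{universal simulator} for length $N$ is such a protocol with black-box access to the unitary operations of a noiseless protocol and their inverses. Its error is the diamond distance from the noiseless protocol, maximized over all noiseless protocols of length $N$.

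\begin{definition}
The \emph{interactive quantum capacity} $C_I(\N)$ is the supremum of $\liminf N/N'$ over sequences of universal simulators, one for each even $N$, that have length $N'$ and error tending to $0$.

The \emph{generation capacity} $C_G(\N)$ is the supremum of $\liminf m/n$ over sequences of protocols, one for each length $n$, whose outputs have overlap tending to $1$ with $\ket{\Phi_m}$.

The \emph{assisted generation capacity} $C_L(\N)$ is defined like $C_G(\N)$, but any finite number of noiseless classical messages may be exchanged free of charge before, between, and after the uses of $\N$.
\end{definition}

Restricting $\N$ to one direction in the last definition gives $C_Q^2$. Thus $C_Q^{\mathrm B}\le C_Q^2\le C_L$ and $C_G\le C_L$.

\subsection{Known Coding Theorems}

\begin{fact}[{\cite[Section~4]{BNTTU}}]\label{f:bnttu}
There is a constant $q$ such that, for every even $N$, there is a universal simulator that uses $N''=4(N+1)$ pre-shared EPR pairs and $N''$ classical symbols from an alphabet of size $q$, sent in alternation. It has zero error against every adversary who corrupts at most $N''/80$ of the symbols.
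\end{fact}

\begin{fact}[Covering~\cite{AW02,Wil17}]\label{f:cover}
Let $\{p(x),\rho_x\}$ be a finite ensemble with average $\rho$. Let $\chi=\rH(\rho)-\sum_xp(x)\rH(\rho_x)$, and fix $\epsilon>0$. Draw $J\ge2^{k(\chi+\epsilon)}$ strings $x(1),\dots,x(J)$ independently from $p^{\otimes k}$, and let $\rho_{x(j)}$ be the corresponding product states. Then $\Ex\|\frac1J\sum_j\rho_{x(j)}-\rho^{\otimes k}\|_1\to0$ as $k\to\infty$.
\end{fact}

\begin{fact}[Hashing~\cite{DW05,DHW04}]\label{f:hash}
Let $E$ purify a state on $AB$. From $k$ copies of the state, one can distill $k(\rH(B)-\rH(AB)-o(1))$ EPR pairs with vanishing error, using one classical message of $k(I(A:E)+o(1))$ bits. Here the mutual information satisfies $I(A:E)\le2\rH(AB)$.
\end{fact}

The \emph{erasure channel} $\Er_{d,\eta}$ delivers its $d$-dimensional input with probability $\eta$, and otherwise outputs an orthogonal flag. The sender is not told which case occurred.

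\begin{fact}[\cite{BDS97,BSST99,LLS09,PLOB17}]\label{f:er}
For $\Er_{d,\eta}$ we have $C=C_Q^2=\eta\log d$ and $C_E=2\eta\log d$. If $\eta\le\frac12$, then $C_Q=0$, and if moreover $d=2$, then $C_Q^{\mathrm B}\ge\eta/3$.
\end{fact}

\section{Basic Simulation Protocol}\label{sec:basic}

\subsection{Result}

Define the \emph{contrast} of $\N$ as $h=1-\min_{\rho,\rho'}F(\N(\rho),\N(\rho'))$, where the minimum is over pairs of input states.

\begin{theorem}\label{th:basic}
There is a universal constant $c>0$ such that every channel of input dimension $d$ satisfies
\[
\frac{c}{3d^6}\,C_G\;\le\; c\min\{C_G,h\}\;\le\; C_I\;\le\; C_G\enspace.
\]
\end{theorem}

\subsection{Intuition for the Simulation Protocol}

As in Ref.~\cite{BNTTU}, we first generate entanglement and then run the simulator of Fact~\ref{f:bnttu}. The first phase can use long blocks. The second sends one symbol at a time, so its cost is governed by the contrast and not by a capacity. The point to be proved is that, in fixed dimension, the second phase never costs much more than the first.

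\subsection{Description of the Simulator}

Assume that $C_G,h>0$, and let $\rho_0,\rho_1$ attain the minimum in the definition of $h$. Put $r=\lceil h^{-1}\ln(160\lceil\log q\rceil)\rceil$.
\begin{enumerate}
\item Alice and Bob generate $N''=4(N+1)$ EPR pairs, with vanishing error, from $\lceil2N''/C_G\rceil$ uses of the channel.
\item They run the simulator of Fact~\ref{f:bnttu}, writing each symbol as $\lceil\log q\rceil$ bits. A bit $a$ is sent as $\rho_a^{\otimes r}$, and is decoded by the optimal test between $\N(\rho_0)^{\otimes r}$ and $\N(\rho_1)^{\otimes r}$.
\end{enumerate}

\subsection{Analysis}

We begin with three properties of the contrast. The first rests on domination by an entanglement-breaking map, as in the converse of Christandl and M\"uller-Hermes~\cite{CMH17}. We call $\N$ \emph{unital} if $\N(\rI/d)=\rI/d'$.

\begin{lemma}\label{lem:h}
Every channel satisfies $C_L\le3d^6h$ and $C\ge h/5$. A unital channel with $h\le1/(2d^6d'^2)$ is entanglement breaking.
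\end{lemma}

\begin{proof}
Let $\sigma=\N(\rI/d)$ and $\sigma_j=\N((\rI+G_j)/d)$, so that
\begin{equation}\label{eq:expand}
\N(X)\;=\;\Tr(X)\,\sigma+d\sum_j\Tr(G_jX)\,(\sigma_j-\sigma)\enspace.
\end{equation}
By Uhlmann's theorem, we can write $\sigma_j=(\sqrt\sigma+W_j)(\sqrt\sigma+W_j)^\dagger$ with $\|W_j\|_2^2=2-2F(\sigma,\sigma_j)\le2h$. The map
\[
\M(X)=\sum_{j,\pm}\Tr(P_{j,\pm}X)\,(\sqrt\sigma\pm dKW_j)(\sqrt\sigma\pm dKW_j)^\dagger+d\sum_j\Tr\big((\rI+G_j)X\big)\,W_jW_j^\dagger
\]
is entanglement breaking. Expanding it and comparing with~\eqref{eq:expand} gives
\[
\M(X)\;=\;\N(X)+(d^2K+d)\Tr(X)\sum_jW_jW_j^\dagger\enspace.
\]
Thus $\M-\N$ is completely positive, and $\M/(1+\gamma)$ is a channel for some $\gamma\le2hK(d^2K+d)\le2d^6h$. Substituting $\M$ for $\N$ shows that the output of an assisted protocol of length $n$ is at most $(1+\gamma)^n$ times a separable state. Its overlap with $\ket{\Phi_m}$ is at most $(1+\gamma)^n2^{-m}$, so $C_L\le\log(1+\gamma)\le3d^6h$.

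With $k$ repetitions, the two error probabilities of the optimal test between $\N(\rho_0)$ and $\N(\rho_1)$ sum to at most $(1-h)^k$, by the Fuchs--van de Graaf inequality. Taking $k=\lceil3/h\rceil\le4/h$ gives a binary channel with average error at most $e^{-3}/2$. Its capacity exceeds $4/5$, so $C\ge h/5$.

Finally, \eqref{eq:expand} can be rewritten as $\N(X)=\sum_{j,\pm}\Tr(P_{j,\pm}X)\,(\sigma\pm dK(\sigma_j-\sigma))$. We have $\|\sigma_j-\sigma\|\le\frac12\|\sigma_j-\sigma\|_1\le\sqrt{2h}$. If $\sigma=\rI/d'$ and $h\le1/(2d^6d'^2)$, all the operators $\sigma\pm dK(\sigma_j-\sigma)$ are therefore positive semidefinite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:basic}]
The second phase of the simulator runs over a memoryless classical channel that corrupts each symbol with probability at most $\lceil\log q\rceil e^{-hr}\le1/160$. By the Chernoff bound, except with probability $2^{-\Omega(N)}$, this channel acts like the adversary who imitates it but stops after $\lfloor N''/80\rfloor$ corruptions. By Fact~\ref{f:bnttu}, the total error tends to $0$. The length is $O(N/C_G+N/h)$, which proves the middle inequality. The first inequality follows from $C_G\le C_L\le3d^6h$.

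For the last one, apply a universal simulator to the noiseless protocol in which every message is half of a fresh EPR pair. This generates $N$ pairs with $N'$ uses of the channel.
\end{proof}

\section{Paying for Classical Communication}\label{sec:compress}

\subsection{Result}

\begin{theorem}\label{th:compress}
For every $\epsilon>0$, every rate below $C_L$ is attained by assisted protocols that exchange at most $\log(dd')+\epsilon$ classical bits per channel use. Moreover,
\[
C_G\;\ge\;\frac{C}{C+\log(dd')}\;C_L\enspace.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{th:compress}}

We need the following form of measurement compression, which is due to Winter~\cite{Win04}. We include the short proof.

\begin{lemma}\label{lem:winter}
Let $\ket\psi$ be a pure state on $AR$. Suppose that a measurement on Alice's register $A$ gives outcome $x$ with probability $p(x)$ and leaves a pure state $\ket{\psi_x}$. Let $\chi=\rH(A)_\psi-\sum_xp(x)\rH(A)_{\psi_x}$, and fix $\epsilon>0$. Measuring $k$ copies and announcing the outcomes can be simulated with shared randomness and a message of $\lceil k(\chi+\epsilon)\rceil$ bits. The error in the joint state of the outcomes and all copies of $AR$ tends to $0$ as $k\to\infty$.
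\end{lemma}

\begin{proof}
Let $\rho$ and $\rho_x$ be the marginals on $R$. Then $\rho=\sum_xp(x)\rho_x$ and, by purity, $\chi$ is the quantity in Fact~\ref{f:cover}. The parties share $J=2^{\lceil k(\chi+\epsilon)\rceil}$ random strings as in that fact. By Uhlmann's theorem, Alice has an isometry that maps $\ket\psi^{\otimes k}$ to a state whose expected distance from $J^{-1/2}\sum_j\ket j\ket{\psi_{x(j)}}$ tends to $0$. She applies it, measures $j$, and sends it. Both parties take $x(j)$ as the string of outcomes. For uniform $j$, this string has distribution $p^{\otimes k}$.
\end{proof}

Fix a rate $0<R<C_L$ and a large $n$. Take an assisted protocol of length $n$ whose output on $A'B'$ has overlap $1-\delta_n$ with $\lfloor Rn\rfloor$ EPR pairs, where $\delta_n\to0$. Let the parties keep all their ancillas, and give the environments of the channel to a third register. The global state is then pure conditioned on the classical transcript $T$. Let $A$ and $B$ be all of Alice's and Bob's registers, and consider the potential
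\[
\rH(A|T)+\rH(B|T)\enspace.
\]
It starts at $0$, is nonnegative, and is unchanged by local isometries. A channel use raises the sender's term by at most $\log d$, by the triangle inequality. It raises the receiver's term by at most $\log d'$, by subadditivity.

Now consider the $i$th classical message. Let $\chi_{i,z}$ be the quantity in Lemma~\ref{lem:winter} when the earlier transcript is $z$, and let $\chi_i$ be its average over $z$. The message lowers the sender's term by exactly $\chi_i$. By concavity of entropy, it does not raise the receiver's term. Therefore
\begin{equation}\label{eq:telescope}
\sum_i\chi_i\;\le\; n\log(dd')\enspace.
\end{equation}

Run $k$ copies of the protocol in lockstep, with $k\to\infty$ and $n$ fixed. For the $i$th message, group the copies by their earlier transcript $z$, which both parties know, and apply Lemma~\ref{lem:winter} to each group. With probability tending to $1$, each group has size $k(\Pr[z]+o(1))$. For any fixed $\epsilon'>0$, a message of the fixed length $\lceil k(\chi_i+\epsilon')\rceil$ then suffices. The number of messages does not depend on $k$, so the errors add up to $o(1)$. We choose $\epsilon'$ to be the inverse of this number. By~\eqref{eq:telescope}, the parties obtain $k$ copies of the output with at most $k(n\log(dd')+2)$ bits.

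By continuity of entropy, the output satisfies $\rH(A'B')=o(n)$ and $\rH(B')\ge Rn-o(n)$. Fact~\ref{f:hash} then yields $k(Rn-o(n))$ EPR pairs with $k\cdot o(n)$ further bits. The overlap is an average over the shared randomness, so we may fix that randomness. Taking $n$ large proves the first claim.

If $C>0$, we may send each of the finitely many messages through $\N$ with a classical code of rate close to $C$. This gives an unassisted oblivious protocol whose length is arbitrarily close, in ratio, to $kn(1+\log(dd')/C)$ or less. The second claim follows, and it is trivial if $C=0$. \qed

\section{The Erasure Channel}\label{sec:erasure}

We now state our main result in full.

\begin{theorem}\label{th:erasure}
There are universal constants $c,c'>0$ such that the following holds. Let $d\ge2$, $0<\eta\le\frac14$, and $L=\log(1/\eta)$. Then $\Er_{d,\eta}$ satisfies
\[
c\,\eta\log d\,\min\Big\{1,\frac{\log d}{L}\Big\}\;\le\; C_G\;\le\; c'\,\eta\log d\,\min\Big\{1,\frac{\log(dL)}{L}\Big\}\enspace.
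\]
If $d\le2^{\sqrt L}$, the same bounds hold for $C_I$. In particular, $C_I=\Theta(\eta\log^2d/L)$ when $L\le d\le2^{\sqrt L}$.
\end{theorem}

The upper bound comes from the following strong converse, which also allows some noiseless classical communication.

\begin{theorem}\label{th:converse}
Suppose that $d\ge2$ and
\begin{equation}\label{eq:hyp}
0<\lambda\le\tfrac1{10}\enspace,\qquad 0<\eta\le(\lambda/d)^{60/\lambda}\enspace.
\end{equation}
Consider an oblivious protocol without pre-shared entanglement that uses $\Er_{d,\eta}$ a total of $n$ times and also sends $b$ noiseless classical bits, in any fixed order and directions. The overlap of its output with $\ket{\Phi_m}$ is at most
\[
e^{-\eta n/3}+2^{\,100\lambda(\eta n\log d+b)\,-\,m/2}\enspace.
\]
\end{theorem}

\subsection{Proof of Achievability}

Alice sends halves of $n$ maximally entangled pairs of dimension $d$. Those that arrive are worth $(\eta\log d-o(1))n$ EPR pairs. The erasure pattern has entropy at most $\eta\log(e/\eta)\le2\eta L$ per position. Bob compresses it and sends it back at a rate close to $C=\eta\log d$. Hence
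\[
C_G\;\ge\;\frac{\eta\log d}{1+2L/\log d}\;\ge\;\frac13\,\eta\log d\,\min\Big\{1,\frac{\log d}L\Big\}\enspace.
\]
Two orthogonal inputs show that $h\ge\eta$. If $d\le2^{\sqrt L}$, the right-hand side above is at most $\eta$, and Theorem~\ref{th:basic} gives the lower bound on $C_I$.

\subsection{Intuition for the Converse}

Let $S$ be the set of Alice's transmissions that arrive. We describe her whole strategy by a state $\omega$ on all her transmissions and a further register $Z$. The register $Z$ represents the messages she receives and her final output. Since she receives little, $Z$ is small. Bob's strategy and the final test together form a positive operator $E_S$ on $Z$ and the transmissions in $S$.

We go through the transmissions in order. At each one, we measure the register, substitute a prediction for it in the test, and average the test over whether it arrived. We track the potential function
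\begin{equation}\label{eq:psi}
\Psi(\omega,E)\;=\;\Tr\big[(E^{s/2}\,\omega\,E^{s/2})^t\big]\enspace,
\end{equation}
with $s$ slightly below $1$ and $t$ slightly above $1$. This is close to the success probability $\Tr(\omega E)$ on an exponential scale.

A substitution can do harm in two ways, and each exponent compensates for one of them. The register may be correlated with what remains whether or not it arrives. Then measuring it increases $\Psi$, since $t>1$. This gain occurs always, while the harm occurs only with probability $\eta$. Alternatively, the correlation may appear only on a part of $Z$ that the test rarely uses unless the register arrives, as when Bob heralds the arrival. Then averaging increases $\Psi$, since $s<1$: that part receives weight $\eta^s$ in place of $\eta$.

\subsection{Proof of the Converse}

Assume~\eqref{eq:hyp}, and set
\[
s=1-\lambda,\qquad \mu=\eta^{3/5},\qquad t=1+\mu,\qquad \kappa=d^2/\lambda,\qquad \theta=\eta^{-1/20}\enspace.
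\]
We use the following numerical facts:
\begin{equation}\label{eq:num}
\theta^\lambda\ge\frac{2\kappa}\lambda,\qquad \mu\le\lambda,\qquad \Big(\frac\kappa\eta\Big)^\mu\le e^\lambda,\qquad \kappa^2\mu^2\le\eta\lambda,\qquad \frac{(\eta\kappa\theta d^3)^2}{2\mu}\le\eta\lambda\enspace.
\end{equation}
To check them, put $x=d/\lambda\ge20$. Then $\theta^\lambda\ge x^3\ge2x^2$, which is the first. For the rest, note that $\eta\le x^{-600}$, $\kappa\le x^2$, and $\lambda\ge1/x$. The second is then immediate. The third follows from $\mu\ln(\kappa/\eta)\le2\mu\ln(1/\eta)\le8\eta^{1/2}$. The last two follow from $x^4\eta^{1/5}\le1/x$ and $x^{10}\eta^{3/10}\le1/x$.

For a state $\sigma$ on a register $Q$ of dimension $d$ and an operator $X$ on $QZ$, write
\[
\langle X\rangle_\sigma\;=\;\Tr_Q\big[(\sigma+\lambda\rI/d)\,X\big]\enspace.
\]
If $X\ge0$, then $\langle X\rangle_\sigma\ge(\lambda/d)\Tr_QX$, so~\eqref{eq:marg} gives
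\begin{equation}\label{eq:kappa}
X\;\le\;\kappa\,\langle X\rangle_\sigma\enspace.
\end{equation}

\subsubsection{Averaging the Test}

In the next lemma, $E_0$ and $E_1$ are the tests applied when $Q$ is lost and when it arrives. The lemma says that averaging dominates both, up to a small operator that contributes nothing positive when $Q$ is independently in the state $\sigma$.

\begin{lemma}\label{lem:op}
Let $\sigma$ be a state on $Q$, let $E_0>0$ act on $Z$, and let $E_1>0$ act on $QZ$. Put
\[
E=(1-\eta)E_0+\eta\langle E_1\rangle_\sigma\enspace,\qquad M_a=E^{-s/2}E_a^sE^{-s/2}\quad(a=0,1)\enspace.
\]
Then $\|M_0\|\le1/(1-\eta)$ and $\|M_1\|\le\kappa/\eta$. Moreover, there is a Hermitian operator $\Xi$ on $QZ$ with $\|\Xi\|\le\kappa\theta$ and $\Tr_Q(\sigma\Xi)\le0$ such that
\[
(1-\eta)M_0+\eta e^{2\lambda}M_1\;\le\;(1+21\eta\lambda)\,\rI+\eta\,\Xi\enspace.
\]
\end{lemma}

\begin{proof}
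We have $E_0\le E/(1-\eta)$ and, by~\eqref{eq:kappa}, $E_1\le(\kappa/\eta)E$. Operator monotonicity of $x^s$ gives the two norm bounds.

Define the completely positive map $\Lambda(X)=s^{-1}E^{-s/2}\,\mathrm D_E(X)\,E^{-s/2}$. By~\eqref{eq:deriv}, it acts only on the factor $Z$ when applied to an operator on $QZ$, and $\Lambda(E)=\rI$. Let
\[
\Gamma_0=\Lambda(E_0),\qquad\Gamma_1=\Lambda(E_1),\qquad\Gamma=\langle\Gamma_1\rangle_\sigma=\Lambda(\langle E_1\rangle_\sigma)\enspace.
\]
These operators are positive semidefinite, and
\begin{equation}\label{eq:gamma}
(1-\eta)\Gamma_0+\eta\Gamma=\rI\enspace,\qquad\Gamma_1\le\kappa\Gamma\enspace.
\end{equation}
An operator concave function lies below its tangent, so $X^s\le E^s+\mathrm D_E(X-E)=\lambda E^s+\mathrm D_E(X)$. Taking $X=E_a/z$ gives, for every number $z>0$,
\begin{equation}\label{eq:tangent}
M_a\;\le\; z^{-\lambda}(\lambda z\,\rI+s\Gamma_a)\enspace.
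\end{equation}

Let $\Pi$ project onto the eigenspaces of $\Gamma$ with eigenvalue at most $\theta$. It acts on $Z$ alone. We use~\eqref{eq:tangent} with the three values $z=1$, $z=e^3$, and $z=\theta$:
\begin{align*}
M_0&\le\lambda\rI+s\Gamma_0\enspace,\\
e^{3\lambda}\,\Pi M_1\Pi&\le21\lambda\rI+s\,\Pi\Gamma_1\Pi\enspace,\\
\Pi^\perp M_1\Pi^\perp&\le\theta^{-\lambda}(\lambda+s\kappa)\,\Gamma\Pi^\perp\;\le\;\frac\lambda2\,\Gamma\Pi^\perp\enspace.
\end{align*}
The last line uses $\theta\Pi^\perp\le\Gamma\Pi^\perp$, $\Gamma_1\le\kappa\Gamma$, $\lambda+s\kappa\le\kappa$, and~\eqref{eq:num}. Now apply~\eqref{eq:pinch} to $M_1$. Since $1+\lambda\le e^\lambda$ and $e^{2\lambda}(1+\lambda)/2\le s$, we get
\[
e^{2\lambda}M_1\;\le\;21\lambda\rI+s\,\Pi\Gamma_1\Pi+s\,\Gamma\Pi^\perp\;=\;21\lambda\rI+s\Gamma+\Xi\enspace,
\]
where $\Xi=s\,\Pi(\Gamma_1-\Gamma)\Pi$. Combining this with the bound on $M_0$ and using~\eqref{eq:gamma} proves the stated inequality.

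Both $\Pi\Gamma_1\Pi$ and $\Pi\Gamma\Pi$ lie between $0$ and $\kappa\theta\rI$, so $\|\Xi\|\le\kappa\theta$. Finally, $\Tr_Q(\sigma\Gamma_1)\le\langle\Gamma_1\rangle_\sigma=\Gamma$, so $\Tr_Q(\sigma\Xi)\le0$.
\end{proof}

\subsubsection{Replacing One Transmission}

We next show that one substitution changes the potential by a factor of at most $1+O(\eta\lambda)$ in the harmful direction, whatever the dimension of $Z$.

\begin{lemma}\label{lem:step}
Let $\omega$ be a state on $QZ$, and let $\sigma=\omega_Q$. Suppose that the standard measurement on $Q$ gives outcome $y$ with probability $p_y$ and leaves the state $\omega^y$ on $Z$. Let $E_0\ge0$ act on $Z$, let $E_1\ge0$ act on $QZ$, and put $E=(1-\eta)E_0+\eta\langle E_1\rangle_\sigma$. Then
\[
(1-\eta)\,\Psi(\omega_Z,E_0)+\eta\,\Psi(\omega,E_1)\;\le\;(1+25\eta\lambda)\sum_yp_y\,\Psi(\omega^y,E)\enspace.
\]
\end{lemma}

\begin{proof}
By continuity we may assume that $\omega$, $E_0$, and $E_1$ are positive definite. Let $\tau=E^{s/2}\omega E^{s/2}$. Both sides are homogeneous of the same degree in $(E_0,E_1)$, so we may also assume that $\Tr(\tau_Z^t)=1$. Then
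\[
\rho\;=\;\tau_Z^{\mu/2}\,\tau\,\tau_Z^{\mu/2}
\]
is a state on $QZ$ with marginal $\rho_Z=\tau_Z^t$. Let $\hat\rho$ and $\hat\xi$ be the states obtained from $\rho$ and $\sigma\otimes\rho_Z$ by replacing $Q$ with the outcome of the standard measurement. Put $\delta=\|\hat\rho-\hat\xi\|_1$.

\paragraph{The right-hand side.}
Write $\tau^y=E^{s/2}\omega^yE^{s/2}$. The blocks of $\hat\rho$ and $\hat\xi$ for the outcome $y$ are $p_y\tau_Z^{\mu/2}\tau^y\tau_Z^{\mu/2}$ and $p_y\tau_Z^t$. The corresponding block of $\hat\xi^{-\mu/2t}\hat\rho\,\hat\xi^{-\mu/2t}$ is therefore $p_y^{1/t}\tau^y$. By~\eqref{eq:renyi},
\begin{equation}\label{eq:gain}
\sum_yp_y\,\Psi(\omega^y,E)\;=\;\sum_yp_y\Tr\big[(\tau^y)^t\big]\;\ge\;1+\frac\mu2\,\delta^2\enspace.
\end{equation}

\paragraph{Comparing $\tau^t$ with $\rho$.}
Let $\Delta=\tau^{t/2}-\tau^{1/2}\tau_Z^{\mu/2}$. We claim that
\begin{equation}\label{eq:Delta}
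\|\Delta\|_2^2\;\le\;\mu^2d^2/2\enspace.
\end{equation}
Take orthonormal eigenbases of $\tau$ and of $\rI\otimes\tau_Z$. For members $u$ and $v$ of these bases, with eigenvalues $\alpha$ and $\beta$, we have
\[
|\bra u\Delta\ket v|^2\;=\;\alpha\,(\alpha^{\mu/2}-\beta^{\mu/2})^2\,|\langle u|v\rangle|^2\enspace.
\]
Since $\ln^2z\le z$ for $z\ge1$, considering the cases $\alpha\le\beta$ and $\alpha>\beta$ gives
\[
\alpha\,(\alpha^{\mu/2}-\beta^{\mu/2})^2\;\le\;\frac{\mu^2}4\,\alpha\max\{\alpha,\beta\}^\mu\ln^2\frac\alpha\beta\;\le\;\frac{\mu^2}4\Big(\beta^t+\frac{\alpha^{t+1}}\beta\Big)\enspace.
\]
Summing over $u$ and $v$ yields $\|\Delta\|_2^2\le\frac{\mu^2}4\big(d+\Tr(\tau^{t+1}\tau_Z^{-1})\big)$. By~\eqref{eq:marg} we have $\tau\le d\,\tau_Z$. Hence $\tau^{1/2}\tau_Z^{-1}\tau^{1/2}\le d\,\rI$, and $\Tr(\tau^t)\le d^\mu\Tr(\tau\tau_Z^\mu)\le d$. So $\Tr(\tau^{t+1}\tau_Z^{-1})\le d^2$, and~\eqref{eq:Delta} follows.

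\paragraph{The left-hand side.}
Take $M_0$, $M_1$, and $\Xi$ from Lemma~\ref{lem:op}. The operators $E_1^{s/2}\omega E_1^{s/2}$ and $M_1^{1/2}\tau M_1^{1/2}$ have the same spectrum, as both are similar to $\omega E_1^s$. The same holds with $E_0,\omega_Z,M_0,\tau_Z$ in place of $E_1,\omega,M_1,\tau$. We may thus apply~\eqref{eq:alt}. For the first term, $(1-\eta)^{-\mu}\le1+2\eta\mu$ and $(1-\eta)M_0\le\rI$ give
\begin{equation}\label{eq:t0}
(1-\eta)\,\Psi(\omega_Z,E_0)\;\le\;(1-\eta)\Tr(M_0\rho)+2\eta\mu\enspace.
\end{equation}
For the second term, note that $\Tr(M_1\tau^t)=\|\tau^{t/2}M_1^{1/2}\|_2^2$ and $\Tr(M_1\rho)=\|\tau^{1/2}\tau_Z^{\mu/2}M_1^{1/2}\|_2^2$. Also, $\|M_1\|^\mu\le e^\lambda$ by~\eqref{eq:num}. Using~\eqref{eq:Delta}, we obtain
\begin{align}
\eta\,\Psi(\omega,E_1)\;&\le\;\eta e^\lambda\Tr(M_1\tau^t)\notag\\
&\le\;\eta e^\lambda\big[(1+\lambda)\Tr(M_1\rho)+(1+1/\lambda)\,\|M_1\|\,\|\Delta\|_2^2\big]\notag\\
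&\le\;\eta e^{2\lambda}\Tr(M_1\rho)+\kappa^2\mu^2\enspace.\label{eq:t1}
\end{align}
Add~\eqref{eq:t0} and~\eqref{eq:t1}, and apply Lemma~\ref{lem:op} and~\eqref{eq:num}. The left-hand side of the lemma is at most $1+24\eta\lambda+\eta\Tr(\Xi\rho)$.

Since $\Tr(\Xi(\sigma\otimes\rho_Z))\le0$, inequalities~\eqref{eq:ic} and~\eqref{eq:num} give
\[
\eta\Tr(\Xi\rho)\;\le\;\eta\kappa\theta\,\|\rho-\sigma\otimes\rho_Z\|_1\;\le\;\eta\kappa\theta d^3\delta\;\le\;\frac\mu2\delta^2+\frac{(\eta\kappa\theta d^3)^2}{2\mu}\;\le\;\frac\mu2\delta^2+\eta\lambda\enspace.
\]
The left-hand side is therefore at most $1+\frac\mu2\delta^2+25\eta\lambda$. Comparison with~\eqref{eq:gain} completes the proof.
\end{proof}

\subsubsection{Replacing All Transmissions of One Party}

Let $\omega$ be a state on $ZQ_1\cdots Q_n$, where each $Q_i$ has dimension $d$. Apply the standard measurement to $Q_1,\dots,Q_n$ in order, with outcomes $y_1,\dots,y_n$. Let $\omega^{y_1\cdots y_i}$ be the state of the remaining registers after $i$ measurements. The \emph{prediction} $\sigma_i$ is the marginal of $\omega^{y_1\cdots y_{i-1}}$ on $Q_i$, and depends only on the earlier outcomes. For $S\subseteq\{1,\dots,n\}$, let $Q_S$ denote the registers indexed by $S$, and define
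\[
\tilde\sigma_i=\frac{\sigma_i+\lambda\rI/d}{1+\lambda}\enspace,\qquad
\tilde\omega_{ZQ_S}=\Ex_{y}\Big[\,\omega^{y_1\cdots y_n}\otimes\bigotimes_{i\in S}\tilde\sigma_i\Big]\enspace.
\]
A set is \emph{$\eta$-random} if it contains each available index independently with probability $\eta$.

\begin{lemma}\label{lem:replace}
Assume~\eqref{eq:hyp}. For each $S$, let $E_S$ act on $ZQ_S$, with $0\le E_S\le R\,\rI$ and with $E_S=0$ whenever $|S|>k$. Then, for $\eta$-random $S$,
\[
\Ex_S\Tr(\omega_{ZQ_S}E_S)\;\le\; e^{25\eta\lambda n+\lambda k}\,(d^k\dim Z)^\mu\,R^\lambda\,\Big(\Ex_S\Tr(\tilde\omega_{ZQ_S}E_S)\Big)^{1-\lambda}\enspace.
\]
\end{lemma}

\begin{proof}
Call the two expectations $V$ and $\tilde V$. Let $E^0_S=E_S$. For $i\ge1$ and $U\subseteq\{i+1,\dots,n\}$, define
\[
E^i_U\;=\;(1-\eta)\,E^{i-1}_U+\eta\,\big\langle E^{i-1}_{U\cup\{i\}}\big\rangle_{\sigma_i}\enspace,
\]
where the partial trace is over $Q_i$. This operator acts on $ZQ_U$, and depends on $y_1,\dots,y_{i-1}$ but not on $y_i$. Let
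\[
P(i)\;=\;\Ex_{y_1\cdots y_i}\;\Ex_U\;\Psi\big(\omega^{y_1\cdots y_i}_{ZQ_U},\,E^i_U\big)\enspace,
\]
with $U$ an $\eta$-random subset of $\{i+1,\dots,n\}$. Fix $y_1,\dots,y_{i-1}$ and $U$, and apply Lemma~\ref{lem:step} with $Q_i$ in the role of $Q$ and $ZQ_U$ in the role of $Z$. Averaging gives $P(i-1)\le(1+25\eta\lambda)P(i)$, and hence
\[
P(0)\;\le\; e^{25\eta\lambda n}\,P(n)\enspace.
\]

Let $D=d^k\dim Z$. A positive semidefinite operator $X$ in dimension at most $D$ satisfies $\Tr(X^t)\ge D^{-\mu}(\Tr X)^t$. Also, $(E_S)^s\ge R^{-\lambda}E_S$. By convexity of $x^t$,
\[
P(0)\;\ge\; D^{-\mu}\,(R^{-\lambda}V)^t\enspace.
\]

At the other end, any state $\xi$ and any $E\ge0$ satisfy $\Psi(\xi,E)\le(\Tr\xi E^s)^t\le(\Tr\xi E)^{st}$. Since $\mu\le\lambda$, we have $st\le1$. By concavity, and by unrolling the definition of $E^n_\emptyset$,
\[
P(n)\;\le\;\Big(\Ex_y\Tr(\omega^{y_1\cdots y_n}E^n_\emptyset)\Big)^{st}
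=\Big(\Ex_S\,(1+\lambda)^{|S|}\Tr(\tilde\omega_{ZQ_S}E_S)\Big)^{st}\;\le\;(e^{\lambda k}\tilde V)^{st}\enspace.
\]
Combining the last three displays and taking $t$th roots proves the lemma.
\end{proof}

\subsubsection{Analysis of Two-Way Protocols}

\begin{proof}[Proof of Theorem~\ref{th:converse}]
Let $S$ be the set of Alice's transmissions that arrive, and $T$ the set of Bob's. As the protocol is oblivious, these are independent $\eta$-random sets. Let $f_0(S,T)$ be the overlap of the output with $\ket{\Phi_m}$, given $S$ and $T$. Put $k=2\eta n$. For a function $f$, let $\bar f$ be the expectation of $f(S,T)$ times the indicator of the event $|S|,|T|\le k$. By the Chernoff bound applied to $|S|+|T|$, the overlap of the protocol is at most $e^{-\eta n/3}+\bar f_0$.

\paragraph{Representing Alice by a state.}
We use the representation of a strategy by its Choi state~\cite{GW07}. Treat each classical bit as a qubit that the sender and the receiver both measure in the computational basis. Fix $T$ with $|T|\le k$. Alice's strategy is then a fixed sequence of operations that \emph{does not depend on $S$}. Its inputs are $|T|$ registers of dimension $d$ and Bob's bits, of total dimension $D_{\mathrm{in}}\le d^k2^b$.

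Run this strategy alone, feeding each input with half of a maximally entangled state. Let $Q_1,Q_2,\dots$ be the registers that Alice puts into the erasure channel. Let $Z$ consist of the other halves of the entangled states, her outgoing bits, and her $m$ output qubits. Then $\dim Z\le d^k2^{b+m}$. Call the resulting state of these registers $\omega$.

Given $S$, consider the following measurement on $ZQ_S$. Run Bob's strategy on $Q_S$ and Alice's bits, and discard his transmissions outside $T$. Project each of his remaining messages, together with the matching half in $Z$, onto the maximally entangled state. Finally, project the two outputs onto $\ket{\Phi_m}$, and accept if all the projections succeed.

A maximally entangled state of local dimension $a$, followed by such a projection, acts as $1/a$ times the identity from Bob's message to Alice's input. The acceptance probability is therefore $f_0(S,T)/D_{\mathrm{in}}^2$. Let $E_S$ be $D_{\mathrm{in}}^2$ times the accepting POVM element. Then
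\begin{equation}\label{eq:link}
f_0(S,T)=\Tr(\omega_{ZQ_S}E_S)\enspace,\qquad 0\le E_S\le(d^k2^b)^2\,\rI\enspace.
\end{equation}
The operator $E_S$ does not depend on Alice's operations. Hence the same formula gives the overlap for any other strategy of hers with the same order of inputs and outputs.

\paragraph{Replacing Alice's transmissions.}
Modify her strategy as follows. When she is about to transmit $Q_i$, she applies the standard measurement to it, records $y_i$, and transmits a fresh copy of $\tilde\sigma_i$. For our fixed $T$, the state $\tilde\sigma_i$ is a fixed function of $y_1,\dots,y_{i-1}$, so this is a valid strategy. The state that represents it has marginal $\tilde\omega_{ZQ_S}$ on $ZQ_S$. The new overlap is thus $f_1(S,T)=\Tr(\tilde\omega_{ZQ_S}E_S)$.

Apply Lemma~\ref{lem:replace}, after setting $E_S=0$ for $|S|>k$. Then average over $T$, using concavity of $x^s$ and $\mu\le\lambda$. We obtain
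\[
\bar f_0\;\le\; J\,\bar f_1^{\;s}\enspace,\qquad\text{where}\quad J=e^{27\eta\lambda n}\,(d^{2k}2^{b+m})^\lambda\,(d^k2^b)^{2\lambda}\enspace.
\]
Since $27\log e+8\le50$, we have $\log J\le50\lambda(\eta n\log d+b)+\lambda m$.

\paragraph{Replacing Bob's transmissions.}
Now fix $S$ with $|S|\le k$. Bob's strategy is unchanged and does not depend on $T$. We repeat the argument with the roles exchanged. Alice's modified strategy depends on $T$, but it is now part of the operator $E_T$, which Lemma~\ref{lem:replace} allows to depend on $T$ arbitrarily. If $f_2(S,T)$ is the overlap after both replacements, then $\bar f_1\le J\,\bar f_2^{\;s}$.

For each fixed $S$ and $T$, every register now transmitted is prepared afresh from its sender's classical record. The receiver could prepare it from a copy of that record. The protocol thus amounts to local operations and classical communication, so its output is separable and $f_2(S,T)\le2^{-m}$. Hence
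\[
\bar f_0\;\le\; J^2\,2^{-s^2m}\;\le\;2^{\,100\lambda(\eta n\log d+b)+(2\lambda-s^2)m}\enspace.
\]
The theorem follows, as $2\lambda-s^2\le-\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:erasure}]
Only the upper bound on $C_G$ remains, since $C_I\le C_G$. Given $S$ and $T$, the output of a protocol is a mixture of states of Schmidt rank at most $d^{|S|+|T|}$. The law of large numbers gives $C_G\le\eta\log d$.

Put $\lambda=60\log(dL)/L$. If $\lambda>\frac1{10}$, the bound just obtained suffices. Otherwise, note that $\lambda\ge1/L$, so that $(60/\lambda)\log(d/\lambda)\le L$ and~\eqref{eq:hyp} holds. Theorem~\ref{th:converse} with $b=0$ then gives $C_G\le200\lambda\eta\log d$.
\end{proof}

\subsection{Discussion of Optimality}

For $d\ge L$, heralding every arrival generates entanglement at the optimal rate up to a universal constant. For qubits, our bounds differ by a factor of $O(\log L)$, and we have not closed this gap. The factor enters through the condition $\theta^\lambda\ge2d^2/\lambda^2$ in Lemma~\ref{lem:op}. One power of $1/\lambda$ pays for smoothing the prediction, and the other for the cross terms in~\eqref{eq:pinch}. We have not optimized the constants, and with the present ones the separation appears only at extremely small $\eta$.

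\section{Results for Other Channels and Models}\label{sec:other}

\subsection{Depolarizing Channels}

The qubit depolarizing channel with parameter $0\le\epsilon\le1$ maps $\rho$ to $(1-\epsilon)\rho+\epsilon\rI/2$.

\begin{theorem}\label{th:depol}
There is a universal constant $c>0$ such that every qubit depolarizing channel satisfies
\[
c\,C_Q^{\mathrm B}\;\le\; c\,C_Q^2\;\le\; C_I\;\le\;2\,C_Q^{\mathrm B}\enspace.
\]
\end{theorem}

\begin{proof}
The upper bound is from Ref.~\cite{BNTTU}, and we recall the argument. Sending half of an EPR pair forward produces a Bell-diagonal state. If Bob teleports through this state, he implements the same channel in the backward direction. So a simulator of length $N'$ can be run with $N'$ forward uses and classical feedback. A noiseless protocol of length $N$ can deliver $N/2$ qubits to Bob, and hence $C_I\le2C_Q^{\mathrm B}$.

If $\epsilon\ge\frac23$, the channel is entanglement breaking and $C_Q^2=0$. Otherwise it flips a bit sent in the computational basis with probability less than $\frac13$, so $C\ge0.08$. Theorem~\ref{th:compress} gives $C_G\ge C_L/26\ge C_Q^2/26$, and Theorem~\ref{th:basic} completes the proof.
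\end{proof}

\subsection{Channels of Fixed Dimension}

\begin{theorem}\label{th:unital}
For all $d,d'$ there is a constant $c>0$ such that every channel with these dimensions satisfies $c\,(C_L)^2\le C_I\le C_L$. If the channel is unital, then $c\,C_L\le C_I\le C_L$.
\end{theorem}

\begin{proof}
We know that $C_I\le C_G\le C_L$. Since $C\le\log d$, Theorems~\ref{th:basic} and~\ref{th:compress} give $C_I=\Omega(C\cdot C_L)$, with a constant that depends on $d$ and $d'$. By Lemma~\ref{lem:h}, $C\ge h/5\ge C_L/(15d^6)$. For a unital channel, the same lemma shows that either $C_L=0$ or $C\ge1/(10d^6d'^2)$.
\end{proof}

In particular, a channel supports interactive quantum communication at a positive rate exactly when $C_L>0$. Theorem~\ref{th:main} shows that the second statement of Theorem~\ref{th:unital} is false without the unitality assumption.

\subsection{Channels of Unbounded Dimension}

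Without a bound on the dimension, even constant values of the usual capacities guarantee no interactive rate.

\begin{corollary}
For every integer $r\ge4$, there is a channel with $C=C_Q^2=1$, $C_E=2$, and $C_Q^{\mathrm B}\ge\frac13$, for which $C_I=O(\log\log r/\log r)$.
\end{corollary}

\begin{proof}
Take $r$ parallel copies of $\Er_{2,1/r}$, and apply Fact~\ref{f:er}. A protocol of length $n$ over this channel is an oblivious protocol of length $rn$ over $\Er_{2,1/r}$, so Theorem~\ref{th:main} applies.
\end{proof}

\subsection{A Noiseless Classical Side Channel}

Both components also bear on the usual setting, in which a noiseless classical channel is available and we ask how much it must be used.

\begin{corollary}
\begin{enumerate}
\item For every finite-dimensional state on $AB$ and every $\epsilon>0$, every rate below its two-way distillable entanglement is attained with at most $\rH(A)+\rH(B)+\epsilon$ classical bits per copy.
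\item Fix $\alpha>0$, and let $\eta$ be sufficiently small in terms of $\alpha$. Oblivious protocols that generate $\alpha\eta$ EPR pairs per use of $\Er_{2,\eta}$ with vanishing error need $\Omega(L/\log L)$ noiseless classical bits per pair, where $L=\log(1/\eta)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, repeat the proof of Theorem~\ref{th:compress}. There are no channel uses, and the potential starts at $n(\rH(A)+\rH(B))$. For the second, take $\lambda=60\log(2L)/L$. Theorem~\ref{th:converse} gives $m\le200\lambda(\eta n+b)+O(1)$. If $m\ge\alpha\eta n$ and $200\lambda\le\alpha/2$, then $b\ge(m-O(1))/(400\lambda)$.
\end{proof}

\section{Conclusion: Discussion and Open Questions}\label{sec:concl}

In fixed dimension, the quantity that takes the place of the Shannon capacity in Schulman's theorem is the rate of unassisted two-way entanglement generation. For depolarizing channels, and more generally for unital channels of fixed dimension, free classical communication changes this rate by only a constant factor. For erasure channels it changes the rate by an unbounded factor, and heralding is a nearly optimal strategy.

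The most immediate open question is whether the qubit erasure channel has $C_I=\Theta(\eta/\log(1/\eta))$. We expect that it does. Our converse charges for the messages that Alice receives only through their dimension. A sharper argument might also use the fact that these messages have crossed a lossy channel themselves.

A second question is how large the ratio $C_L/C_I$ can be in fixed dimension. Erasure channels make it nearly $\log(1/C_L)$, while Theorem~\ref{th:unital} bounds it only by $O(1/C_L)$. Finally, does a converse like Theorem~\ref{th:converse} hold for secret key? Our proof needs the final test to act on few qubits, and the usual test for a private state does not.

\end{document}
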